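# A Necessary and Sufficient Condition for Optimality of Variable Selection for the Linear Discriminant Rule in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo and Kubokawa established the asymptotic optimality of their variable selection criterion MEC when the number $M$ of candidate sets is polynomial in the sample size $n$ and the Mahalanobis distance $\Delta$ is bounded. We determine how large $M$ can be. The setting is two normal populations with a common covariance matrix, equal prior probabilities and comparable sample sizes. Each candidate has at most $(1-\eta)n$ variables for a fixed $\eta>0$, and the full dimension is arbitrary. For every sequence of candidate families, the leading term of MEC is optimal uniformly over bounded $\Delta$ if and only if $\log M=o(n)$. If this condition fails, no classification rule has that property, even when the covariance matrix is known. We also prove finite sample oracle inequalities which allow $\Delta\to\infty$. For $\Delta\ge1$ and certain families with small overlaps, no selection procedure improves their rates. The upper bounds extend to MEC with its second-order correction when $\Delta$ is bounded and a non-degeneracy condition holds.

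*Key words and phrases*: asymptotic optimality, high dimension, linear discriminant analysis, minimax lower bound, misclassification error, oracle inequality, variable selection.

## 1 Introduction

We study the choice of variables for discriminating between $\Pi_1:\mathcal N_p(\mu_1,\Sigma)$ and $\Pi_2:\mathcal N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite and the prior probabilities are equal. Independent samples of sizes $N_1$ and $N_2$ give the sample means $\bar x_1,\bar x_2$ and the pooled covariance matrix $S$. Put $N=N_1+N_2$, $n=N-2$, $\delta=\mu_1-\mu_2$ and $d=\bar x_1-\bar x_2$.

Let $\mathcal J$ be a non-random family of $M$ non-empty subsets of $\{1,\dots,p\}$. For $j\in\mathcal J$, let $k_j$ be its size, and write $x(j)$, $S(j)$ and so on for the corresponding subvectors and submatrices. The linear discriminant rule based on $j$ assigns $x$ to $\Pi_1$ when

$$d(j)'S(j)^{-1}\{x(j)-(\bar x_1(j)+\bar x_2(j))/2\}>\alpha_j ,$$

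with the cut-off point $\alpha_j$ given in Section 2.1. Its misclassification probability, conditional on the training sample, is denoted by $L(j)$. A selection $\hat j$ is called asymptotically optimal if

$$\frac{L(\hat j)}{\min_{j\in\mathcal J}L(j)}\xrightarrow{p}1. \tag{1.1}$$

Selection by an estimated error rate goes back to McLachlan (1976) and Fujikoshi (1985), and high-dimensional approximations of the error rate to Raudys (1972) and Fujikoshi and Seo (1998). Hyodo and Kubokawa (2013), hereafter HK, introduced the misclassification error criterion MEC. Their Theorem 3.2, modelled on Li (1987), asserts (1.1) when $p/n\to c_0<1$, the distance $\Delta=(\delta'\Sigma^{-1}\delta)^{1/2}$ is bounded, and a summability condition holds which makes $M$ polynomial in $n$. They point out that the family of all subsets is not covered.

We work in the following framework, where $\eta\in(0,1/2)$ is fixed.

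(B1): $\min(N_1,N_2)\ge\eta n$.

(B2): $k_j\le(1-\eta)n$ for all $j\in\mathcal J$.

No restriction is placed on $p$. Let $\mathrm{MEC}_0$ be the leading term of MEC. We prove three results.

1. For **every** sequence of families, $\mathrm{MEC}_0$ satisfies (1.1) uniformly over bounded $\Delta$ if and only if $\log M=o(n)$. Otherwise no classification rule of any form does so (Theorem 4.1). In particular, optimality over all subsets is attainable exactly when $p/n\to0$.
2. The logarithm of the ratio in (1.1) is $O_p\{(1+\Delta^2)\sqrt{\log(2M)/n}\}$ when $\log M=o(n)$, with no upper bound on $\Delta$. When $\Delta$ stays away from zero, a smaller bound holds if some candidate is close to the Bayes rule (Theorem 3.1). For $\Delta\ge1$, both rates are minimax on certain families with small overlaps (Theorem 4.2).
3. If $\Delta$ stays away from zero and infinity and a summability condition holds, (1.1) remains true after the Bayes error is subtracted from the numerator and the denominator (Theorem 3.2).

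Proposition 3.1 transfers the upper bounds to the complete MEC, for bounded $\Delta$ and under a non-degeneracy condition.

The closest result we know outside discriminant analysis is that of Leeb (2008). For Gaussian regression with bounded response variance, he showed that generalized cross-validation selects a model within $O_p(\sqrt{\log(M+1)/n})$ of the best conditional prediction error. Our first upper bound follows his strategy of combining exact distributions with Bonferroni's inequality. Candidate-dependent deviation bounds, used in our refined results, are familiar from Birgé and Massart (2001). Peng (2025) proved an impossibility result for all-subset model averaging in regression. That result concerns one particular family, whereas our converse holds for each family.

Later work in discriminant analysis includes higher-order expansions of the error rate (Yamada, Sakurai and Fujikoshi, 2017) and consistent recovery of the true variable set (Fujikoshi and Sakurai, 2018; Oda, Suzuki, Yanagihara and Fujikoshi, 2019). Shao, Wang, Deng and Wang (2011), Cai and Liu (2011) and Cai and Zhang (2019) compare sparse rules with the Bayes rule under sparsity assumptions. Here no candidate needs to be correct or nearly correct.

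Section 2 defines the criterion and approximates it for a single candidate. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 contains concluding remarks, and the distributional calculations are placed in the Appendix.

## 2 The Criterion and its Approximation

Conditions (B1) and (B2) are assumed throughout. The constant $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $\eta$, unless stated otherwise. In statements which assume $\Delta\ge\Delta_0$ for a fixed $\Delta_0>0$, all constants may also depend on $\Delta_0$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $x^+=\max(x,0)$.

### 2.1 The cut-off point and the leading term of MEC

Define

$$m=\frac{N_1N_2}{N},\qquad c_j=\frac{k_j}{n},\qquad \kappa_j=\frac{nk_j}{N_1N_2},$$

$$\Delta_j^2=\delta(j)'\Sigma(j)^{-1}\delta(j),\qquad D_j^2=d(j)'S(j)^{-1}d(j).$$

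Then $m\asymp n$ and $\kappa_j\asymp c_j$. We use the cut-off point of HK,

$$\alpha_j=\frac{k_j(N_1-N_2)}{2N_1N_2(1-c_j)}.$$

With $\hat\Delta_j^2=(1-c_j)D_j^2-\kappa_j$, the leading term of their criterion is

$$\mathrm{MEC}_0(j)=\Phi(-\hat\sigma_j/2),\qquad \hat\sigma_j=\hat\Delta_j^2/D_j. \tag{2.1}$$

From now on $\hat j$ is a minimizer of $\mathrm{MEC}_0$ over $\mathcal J$. It also maximizes $\hat\sigma_j^+$. The population counterpart of $\hat\sigma_j$ is

$$\sigma_j=\sqrt{1-c_j}\,\Delta_j^2/r_j\in[0,\Delta_j],\qquad r_j^2=\Delta_j^2+\kappa_j .$$

Let $V_j=d(j)'S(j)^{-1}\Sigma(j)S(j)^{-1}d(j)$ and $w_j=V_j^{-1/2}S(j)^{-1}d(j)$, and put

$$s_j=w_j'\delta(j),\qquad b_j=\tfrac12w_j'\{\bar x_1(j)+\bar x_2(j)-\mu_1(j)-\mu_2(j)\}+\alpha_jV_j^{-1/2}.$$

Then $|s_j|\le\Delta_j$ and

$$L(j)=\tfrac12\{\Phi(b_j-s_j/2)+\Phi(-b_j-s_j/2)\}=\tfrac12-\tfrac12\int_{b_j-s_j/2}^{b_j+s_j/2}\phi(t)\,dt. \tag{2.2}$$

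### 2.2 Exponential bounds for a single candidate

Let $g(t)=\log\Phi(-t)$. This function is concave and decreasing, and the usual bounds for Mills' ratio give

$$-g'(t)\le1+t^+\quad(t\in\mathbb R),\qquad -g'(t)\ge t\quad(t\ge0). \tag{2.3}$$

When $\Delta>0$, define

$$\mathcal E_j=1-\frac{\Delta_j^2}{\Delta^2}+\frac{k_j}{n},\qquad \Lambda=\frac{\delta'\Sigma^{-1}d}{\Delta\,(\delta'\Sigma^{-1}S\Sigma^{-1}\delta)^{1/2}} .$$

The quantity $\mathcal E_j\in(0,2)$ is the sum of an approximation term and a dimension term. The random variable $\Lambda$ does not depend on $j$. The next lemma is proved in the Appendix.

**Lemma 2.1** *There are constants $\varepsilon_0,K,C>0$ such that, for each $j\in\mathcal J$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$, the following hold with probability at least $1-Ce^{-n\varepsilon^2}$.*

(i) $|\hat\sigma_j^+-\sigma_j|\le C(1+\Delta_j)\varepsilon$ *and* $|\log L(j)-g(\sigma_j/2)|\le C(1+\Delta_j^2)\varepsilon$.

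(ii) *If $r_j\ge K\varepsilon$, then $|b_j|\le C\varepsilon$ and $D_j\asymp r_j$.*

(iii) *If $\Delta\ge\Delta_0$, then $1/2\le\Lambda\le2$ and, with $\rho_j=\sqrt{\mathcal E_j}\,\varepsilon+\varepsilon^2$,*

$$|\hat\sigma_j^+-\Lambda\sigma_j|\le C\Delta\rho_j,\qquad |\log L(j)-g(\sigma_j/2)|\le C\Delta^2\rho_j .$$

Part (iii) says that, for good candidates, the main estimation error is a common factor. Such a factor does not affect the ranking.

**Lemma 2.2** *Let $G_j=g(\sigma_j/2)-g(\Delta/2)$. If $\Delta\ge\Delta_0$, then $G_j\asymp\Delta^2\mathcal E_j$.*

(Proof) By (2.3), $(\Delta^2-\sigma_j^2)/8\le G_j\le(1+\Delta)(\Delta-\sigma_j)$. So it suffices to show that $1-\sigma_j/\Delta\asymp\mathcal E_j$.

The ratio $\sigma_j/\Delta$ is the product of the three numbers $\Delta_j/\Delta$, $\sqrt{1-c_j}$ and $\Delta_j/r_j$, all in $[0,1]$. The first two factors give $1-\sigma_j/\Delta\ge\mathcal E_j/4$. If $\Delta_j^2\le\Delta^2/2$, then $1-\sigma_j/\Delta\le1\le2\mathcal E_j$. Otherwise $1-\sigma_j/\Delta\le\mathcal E_j+\kappa_j/\Delta_j^2\le C\mathcal E_j$. ■

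## 3 Asymptotic Properties of MEC

### 3.1 Oracle inequalities

Put $\Delta_{\mathcal J}=\max_{j\in\mathcal J}\Delta_j\le\Delta$ and $\mathcal E_*=\min_{j\in\mathcal J}\mathcal E_j$. Let $j^\circ$ minimize $L(j)$. Take $t\ge1$ and suppose that $\varepsilon=\{(\log M+t)/n\}^{1/2}\le\varepsilon_0$. With probability at least $1-Ce^{-t}$, the conclusions of Lemma 2.1 hold for all $j\in\mathcal J$. We argue on this event.

Since $\hat\sigma^+_{\hat j}\ge\hat\sigma^+_{j^\circ}$, part (i) gives $\sigma_{\hat j}\ge\sigma_{j^\circ}-C(1+\Delta_{\mathcal J})\varepsilon$. By (2.3) and the second bound of (i),

$$\log L(\hat j)\le\log L(j^\circ)+C(1+\Delta_{\mathcal J}^2)\varepsilon .$$

Now suppose that $\Delta\ge\Delta_0$. Let $L_*=\Phi(-\Delta/2)$ be the Bayes error and let $X_j=\log\{L(j)/L_*\}$. Part (iii) gives $\sigma_{\hat j}\ge\sigma_j-C\Delta(\rho_j+\rho_{\hat j})$. Hence, for every $j\in\mathcal J$,

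$$G_{\hat j}\le G_j+C\Delta^2(\rho_j+\rho_{\hat j}),\qquad |X_j-G_j|\le C\Delta^2\rho_j . \tag{3.1}$$

Let $j_*$ attain $\mathcal E_*$. By the first inequality in (3.1) and Lemma 2.2,

$$\mathcal E_{\hat j}\le C(\mathcal E_*+\varepsilon^2)+C\sqrt{\mathcal E_{\hat j}}\,\varepsilon ,$$

so that $\mathcal E_{\hat j}\le C(\mathcal E_*+\varepsilon^2)$. The inequality $X_{j^\circ}\le X_{j_*}$ gives $\mathcal E_{j^\circ}\le C(\mathcal E_*+\varepsilon^2)$ in the same way. Using (3.1) with $j=j^\circ$, we get

$$X_{\hat j}-X_{j^\circ}\le C\Delta^2(\rho_{\hat j}+\rho_{j^\circ})\le C\Delta^2(\sqrt{\mathcal E_*}\,\varepsilon+\varepsilon^2).$$

This proves the following theorem.

**Theorem 3.1** *Assume* (B1) *and* (B2). *Let $t\ge1$ and $\varepsilon=\{(\log M+t)/n\}^{1/2}\le\varepsilon_0$. With probability at least $1-Ce^{-t}$,*

$$\log\frac{L(\hat j)}{\min_{j\in\mathcal J}L(j)}\le C(1+\Delta_{\mathcal J}^2)\,\varepsilon, \tag{3.2}$$

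*and, if $\Delta\ge\Delta_0$,*

$$\log\frac{L(\hat j)}{\min_{j\in\mathcal J}L(j)}\le C\Delta^2\big(\sqrt{\mathcal E_*}\,\varepsilon+\varepsilon^2\big). \tag{3.3}$$

*In particular,* (1.1) *holds whenever $(1+\Delta_{\mathcal J}^4)\log(2M)=o(n)$.*

For the last assertion, let $t\to\infty$ slowly. For the family of all subsets we have $\mathcal E_*\le p/n$, so (3.3) gives (1.1) under the conditions $\Delta\ge\Delta_0$ and $\Delta^2p=o(n)$.

### 3.2 Optimality relative to the excess error

When $\Delta$ is bounded, (1.1) holds for any selection whose error tends to $L_*$. It is then more informative to compare the excess errors $L(j)-L_*$. Consider the condition

(C1): $\displaystyle\sum_{j\in\mathcal J}\exp(-\tau n\mathcal E_j)\to0$ for every fixed $\tau>0$.

Suppose that (C1) holds and that $\Delta_0\le\Delta\le B$ for a fixed $B$. Fix a small $\tau>0$, and apply Lemma 2.1 to each $j$ with its own value $\varepsilon=(\tau\mathcal E_j)^{1/2}$. This value is admissible for large $n$, since $\mathcal E_j<2$ and (C1) forces $n\mathcal E_*\to\infty$.

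By (C1), the inequalities (3.1) hold for all $j$ with probability tending to one, now with $\rho_j\le2\sqrt\tau\,\mathcal E_j$. Lemma 2.2 gives $\Delta^2\rho_j\le C\sqrt\tau\,G_j$. For small $\tau$ it follows that

$$0<X_{j^\circ}\le X_{\hat j}\le(1+C\sqrt\tau)X_{j^\circ}.$$

On this event the $X_j$ are bounded, and $L(j)-L_*=L_*(e^{X_j}-1)$. Letting $\tau\to0$, we obtain the following theorem.

**Theorem 3.2** *Assume* (B1), (B2), (C1) *and $\Delta_0\le\Delta\le B$ for fixed positive $\Delta_0$ and $B$. Then*

$$\frac{L(\hat j)-L_*}{\min_{j\in\mathcal J}L(j)-L_*}\xrightarrow{p}1 .$$

For a nested family, (C1) is equivalent to $n\mathcal E_*\to\infty$, because $n\mathcal E_j\ge(k_j+n\mathcal E_*)/2$ and the sizes $k_j$ are distinct.

### 3.3 The second-order correction

The complete criterion is defined in (2.9)–(2.11) of HK. We evaluate it with $c=k_j/n$ and $\gamma_i=N_i/n$, and read $\widehat U_0$ in their (2.9) as $\widehat U_\alpha$, as in their (2.10). It has the form

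$$\mathrm{MEC}(j)=\mathrm{MEC}_0(j)+n^{-1}\phi(\hat\sigma_j/2)\Psi_j .$$

Here $\Psi_j$ is a linear combination, with bounded coefficients, of a fixed finite collection of terms

$$D_j^{-2l-1}(\hat\Delta_j^2)^{i_1}c_j^{i_2},\qquad l,i_1,i_2\ge0,\quad i_1+i_2\ge l. \tag{3.4}$$

We use only this structure. Because of the negative powers of $D_j$, we assume

(C2): $\min_{j\in\mathcal J}(n\Delta_j^2+k_j)/\log(2M)\to\infty$.

If $\log M=o(n)$, then (C2) holds whenever the $r_j$ stay away from zero. The expansion from which HK derive the correction divides by $V_0\asymp r_j^2$, so this is the situation for which the correction is designed.

**Proposition 3.1** *Assume* (B1), (B2), (C2), *$\log M=o(n)$ and $\Delta\le B$ for a fixed $B$. Then Theorems 3.1 and 3.2 also hold for a minimizer of MEC, with constants depending on $B$ and with probability $1-Ce^{-t}-o(1)$ in Theorem 3.1.*

(Proof) By the assumptions, there is a sequence $\varepsilon\to0$ with $n\varepsilon^2-\log M\to\infty$ and $\varepsilon/\min_jr_j\to0$. By Lemma 2.1(ii), with probability tending to one, $D_j\asymp r_j$ for all $j$.

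On this event $\hat\Delta_j^2=O(r_j^2)$ and $c_j=O(r_j^2)$. Since $r_j$ is bounded, $\hat\sigma_j$ is bounded and every term (3.4) is $O(1/r_j)$. Also $1/(nr_j)\le Cn^{-1/2}$. Hence, for large $n$,

$$\mathrm{MEC}(j)=\Phi(-\tilde\sigma_j/2),\qquad|\tilde\sigma_j-\hat\sigma_j|\le C/(nr_j).$$

If $\Delta\ge\Delta_0$, then either $\mathcal E_j\ge1/2$ or $r_j\ge\Delta_0/\sqrt2$. Thus $1/(nr_j)\le C(\sqrt{\mathcal E_j/n}+1/n)$.

Consequently parts (i) and (iii) of Lemma 2.1 remain valid on this event with $\tilde\sigma_j$ in place of $\hat\sigma_j$, for every admissible $\varepsilon$. Sections 3.1 and 3.2 use no other property of the criterion. ■

## 4 Limits of Optimality

### 4.1 Necessity of $\log M=o(n)$ for every family

A classification rule $\psi$ is any measurable way of choosing, from the training sample, a region $A\subset\mathbb R^p$ to be assigned to $\Pi_1$. We write $L(\psi)$ for its conditional error. In this subsection we consider the submodel

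$$\Sigma=I_p,\qquad\mu_1=-\mu_2=\delta/2 . \tag{4.1}$$

The first lemma combines two standard tools. One is the second moment bound for Gaussian mixtures; see Ingster and Suslina (2003) and, for families of subsets, Addario-Berry, Broutin, Devroye and Lugosi (2010). The other is the chain rule argument for predictive distributions, as in Yang and Barron (1999).

**Lemma 4.1** *Let $\delta$ and $\tilde\delta$ be independent draws from a prior with bounded support. Under* (4.1), *every rule $\psi$ satisfies*

$$\mathrm E[L(\psi)]\ge\frac12-\Big\{\frac1{2N}\log\mathrm E\big[\exp(N\delta'\tilde\delta/2)\big]\Big\}^{1/2},$$

*where the expectation on the left is over the prior and the sample.*

(Proof) Given $\delta$, let $y_1,y_2,\dots$ be independent $\mathcal N_p(\delta/2,I_p)$ vectors. After a change of sign in the second group, the training sample is $y_1,\dots,y_N$.

Let $\Gamma=\mathcal N_p(0,I_p)$, and let $I_t$ be the Kullback–Leibler divergence of the marginal law of $(y_1,\dots,y_t)$ from $\Gamma^{\otimes t}$. By Jensen's inequality, $I_t$ is at most the logarithm of the second moment of the likelihood ratio under $\Gamma^{\otimes t}$. That is,

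$$I_t\le\log\mathrm E[\exp(t\delta'\tilde\delta/4)].$$

Let $Q_t$ be the conditional law of $y_{t+1}$ given $y_1,\dots,y_t$. The chain rule gives $I_{t+1}-I_t=\mathrm E[\mathrm{KL}(Q_t\|\Gamma)]$. Since $Q_t=\mathrm E[Q_{t+1}\mid y_1,\dots,y_t]$, convexity shows that these increments are non-decreasing. Therefore $\mathrm E[\mathrm{KL}(Q_N\|\Gamma)]\le I_{2N}/N$.

The posterior mean of $L(\psi)$ is $\{1-Q_N(A)+Q_N(-A)\}/2$. As $\Gamma(A)=\Gamma(-A)$, Pinsker's inequality bounds it from below by $1/2-\{\mathrm{KL}(Q_N\|\Gamma)/2\}^{1/2}$. Jensen's inequality completes the proof. ■

**Proposition 4.1** *Let $a\in(0,1]$ and $B>0$. There are $\epsilon>0$ and $n_0$, depending only on $(a,B,\eta)$, with the following property. If $n\ge n_0$ and $\log M\ge an$, then there is a prior on $\{\|\delta\|\le B\}$ in* (4.1) *under which every rule $\psi$ satisfies*

$$\mathrm E\Big[L(\psi)-\min_{j\in\mathcal J}L(j)\Big]\ge\epsilon .$$

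(Proof) In this proof, constants and $o(1)$ terms depend only on $(a,B,\eta)$. Passing to a subfamily can only increase $\min_jL(j)$. We may therefore assume that $an\le\log M\le2n$, and also that $N\le2n$.

For $j_0\in\mathcal J$, let $\mathcal J[j_0]=\{j\cap j_0:j\in\mathcal J\}$ be the set of traces on $j_0$. We distinguish two cases, using a constant $\zeta>0$ which is fixed at the end of Case 1.

*Case 1: $\sharp\mathcal J[j_0]\le e^{\zeta n}$ for all $j_0\in\mathcal J$.* We hide the signal in a random candidate, giving more weight to its less predictable coordinates.

Let $J$ be uniform on $\mathcal J$, and define

$$\xi_i=1\{i\in J\},\qquad q_i=P(\xi_i=1\mid\xi_1,\dots,\xi_{i-1}),\qquad \ell_i=\xi_i\log(1/q_i),$$

with $\ell_i=0$ when $\xi_i=0$. Since $\prod_{i\in J}q_i\ge1/M$, we have $\sum_i\ell_i\le2n$.

Put $h=\mathrm E[\sum_i\ell_i]=\sum_i\mathrm E[q_i\log(1/q_i)]$. The inequality $\log y\le(y-1)/\sqrt y$ for $y\ge1$ implies

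$$(1-q)\log\frac1{1-q}\le q\sqrt{1-q}\le\sqrt q\,\sqrt{q\log(1/q)} .$$

Note that $\sum_i\mathrm E[q_i]=\mathrm E[k_J]\le n$. The chain rule for entropy and the Cauchy–Schwarz inequality then give $an\le\log M\le h+\sqrt{nh}$. Hence $h\ge a^2n/4$.

Define the prior by $\delta_i=\theta\sqrt{\ell_i/N}$, where $\theta=\min(1,B/2)$. The vector $\delta$ is supported on $J$, and

$$\Delta_J^2=\|\delta\|^2\le2\theta^2\le B^2,\qquad\mathrm E[\Delta_J^2]\ge\theta^2a^2/8 .$$

Since $r_J$ is bounded, $\Phi(-\sigma_J/2)\le1/2-a_0\Delta_J^2$ for a constant $a_0>0$. Applying Lemma 2.1(i) conditionally on $J$, with $\varepsilon=n^{-1/4}$, we obtain

$$\mathrm E[\min_jL(j)]\le\mathrm E[L(J)]\le\tfrac12-a_0\theta^2a^2/8+o(1). \tag{4.2}$$

We next bound the second moment. For any fixed set $F$, successive conditioning gives $\mathrm E[\prod_{i\in F}\xi_i/q_i]\le1$, with the convention $0/0=0$. Splitting according to the value $F$ of $J\cap j_0$, we get

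$$\mathrm E\Big[\exp\sum_{i\in j_0}\ell_i\Big]\le\sum_{F\in\mathcal J[j_0]}\mathrm E\Big[\prod_{i\in F}\frac{\xi_i}{q_i}\Big]\le e^{\zeta n}\qquad(j_0\in\mathcal J).$$

For an independent copy $(\tilde J,\tilde\ell,\tilde\delta)$,

$$\frac N2\delta'\tilde\delta\le\sum_{i\in J\cap\tilde J}\sqrt{\ell_i\tilde\ell_i}\le\frac12\sum_{i\in\tilde J}\ell_i+\frac12\sum_{i\in J}\tilde\ell_i .$$

Convexity of the exponential function now gives $\mathrm E[\exp(N\delta'\tilde\delta/2)]\le e^{\zeta n}$. By Lemma 4.1, $\mathrm E[L(\psi)]\ge1/2-\sqrt{\zeta/2}$. We fix $\zeta$ by $\sqrt{\zeta/2}=a_0\theta^2a^2/16$, and (4.2) proves the claim in this case.

*Case 2: $\sharp\mathcal J[j_0]>e^{\zeta n}$ for some $j_0\in\mathcal J$.* Here we use a weak signal of size $\theta$ spread over $j_0$. Any rule gains $O(\theta^2)$ over random guessing, while the best candidate gains order $\theta$.

Put $\nu=k_{j_0}$, so that $\zeta n\le\nu\le n$. Let $\delta=\theta u$, where $u$ is uniform on the unit sphere of $\mathbb R^{j_0}$ and $\theta\le\min(1,B)$ is a new constant, chosen below. Comparison of moments gives $\mathrm E[\exp(tu'\tilde u)]\le\exp\{t^2/(2\nu)\}$. By Lemma 4.1,

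$$\mathrm E[L(\psi)]\ge\tfrac12-\theta^2/\sqrt{8\zeta}. \tag{4.3}$$

Under (4.1), $w_j$ and $b_j$ are functions of the sample alone. We extend $w_j$ by zeros to a unit vector of $\mathbb R^p$. Let $P_0$ be the law under which $u$ is as above and the sample is drawn, independently of $u$, with $\mu_1=\mu_2=0$ and $\Sigma=I_p$. We claim that there are $a_1,a_2>0$, not depending on $\theta$, such that

$$\Omega=\{w_j'u\ge a_1\text{ and }|b_j|\le1\text{ for some }j\in\mathcal J\}\quad\text{satisfies}\quad P_0(\Omega^c)\le Ce^{-a_2n}. \tag{4.4}$$

Choose $\tau\in(0,1/2)$ with $(e/\tau)^\tau\le e^{\zeta/2}$. A Hamming ball of radius $\tau n$ contains at most $e^{\zeta n/2}$ subsets of $j_0$. So there are at least $e^{\zeta n/2}$ candidates whose traces on $j_0$ differ pairwise in more than $\tau n$ coordinates. At most one of them has $k_j<\tau n/2$, and we discard it.

For each remaining candidate, $r_j^2=\kappa_j$ is bounded away from zero under $P_0$. Lemma 2.1(ii), with a small constant $\varepsilon$, gives $P_0(|b_j|>1)\le Ce^{-a_3n}$ for some $a_3>0$.

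Take two of these candidates, labelled so that $F=(j\setminus j')\cap j_0$ has at least $\tau n/2$ elements. By orthogonal invariance, $w_j$ is uniform on the unit sphere of $\mathbb R^j$ under $P_0$. Thus $\|w_j(F)\|^2$ is distributed as $\sum_{i\in F}z_i^2/\sum_{i\in j}z_i^2$ for independent standard normal $z_i$. By chi-square tail bounds, this ratio is at least $(\tau n/4)/(2n)=\tau/8$, except with probability $2e^{-a_4n}$ for some $a_4>0$. Since $w_{j'}$ vanishes on $F$, it follows that

$$\|w_j(j_0)-w_{j'}(j_0)\|^2\ge\tau/8 . \tag{4.5}$$

Keep a subfamily $\mathcal K$ of $\lceil e^{a_5n}\rceil$ of these candidates, where $a_5=\min(\zeta,a_3,a_4)/4$. With $P_0$-probability at least $1-Ce^{-a_5n}$, all members of $\mathcal K$ have $|b_j|\le1$ and all pairs satisfy (4.5). Condition on such a sample, and write $u=z/\|z\|$ with $z$ standard normal on $\mathbb R^{j_0}$.

We use two classical facts (Boucheron, Lugosi and Massart, 2013, Chapters 13 and 5).

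- Sudakov's inequality: for $q$ vectors $v_i$ at mutual distances at least $\epsilon'$, $\mathrm E[\max_iv_i'z]$ is at least an absolute constant times $\epsilon'\sqrt{\log q}$.
- Gaussian concentration: a 1-Lipschitz function of $z$ exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$, and likewise below the mean.

The first gives $\mathrm E[\max_{j\in\mathcal K}w_j'z]\ge4a_1\sqrt n$ for some $a_1>0$. By the second, $\max_{j\in\mathcal K}w_j'z\ge2a_1\sqrt n$ and $\|z\|\le2\sqrt n$, except with probability $e^{-2a_1^2n}+e^{-n/2}$. This proves (4.4).

Let $P$ be the actual joint law of $u$ and the sample. The second moment of $dP/dP_0$ under $P_0$ is $e^{N\theta^2/4}$. If $\theta^2\le a_2$, the Cauchy–Schwarz inequality gives $P(\Omega^c)\le Ce^{-a_2n/4}$.

On $\Omega$, some candidate has $a_1\theta\le s_j\le1$ and $|b_j|\le1$. By (2.2),

$$\mathrm E[\min_jL(j)]\le\tfrac12-a_1\phi(2)\theta/2+o(1).$$

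Choose $\theta$ so small that, in addition, $\theta/\sqrt{8\zeta}\le a_1\phi(2)/4$. Comparison with (4.3) completes the proof. ■

We can now state the main result.

**Theorem 4.1** *Let $n\to\infty$, let $\mathcal J$ be any sequence of families, and assume* (B1) *and* (B2). *For each fixed $B>0$, the following are equivalent.*

(a) $\log M=o(n)$.

(b) *The minimizer $\hat j$ of $\mathrm{MEC}_0$ satisfies, for every $\epsilon>0$,*

$$\sup_{(\mu_1,\mu_2,\Sigma):\,\Delta\le B}P\Big(L(\hat j)>(1+\epsilon)\min_{j\in\mathcal J}L(j)\Big)\to0 .$$

(c) *Some sequence of classification rules $\psi$ satisfies, for every $\epsilon>0$ and in the submodel* (4.1),

$$\sup_{\|\delta\|\le B}P\Big(L(\psi)>(1+\epsilon)\min_{j\in\mathcal J}L(j)\Big)\to0 .$$

(Proof) Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). Since errors lie in $[0,1]$, (c) implies

$$\limsup_n\sup_{\|\delta\|\le B}\mathrm E[L(\psi)-\min_jL(j)]\le0 .$$

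If (a) fails, then $\log M\ge an$ along a subsequence for some $a\in(0,1]$. This contradicts Proposition 4.1. ■

For all non-empty subsets of $p\le(1-\eta)n$ variables, condition (a) reads $p=o(n)$. Thus, when $p/n\to c_0\in(0,1)$, the case left open by HK has a negative answer, for MEC and for every other method. For all non-empty subsets of size at most $k\le\min\{p,(1-\eta)n\}$, condition (a) reads $k\log(ep/k)=o(n)$.

### 4.2 Sharpness of the rates

We next consider families with small overlaps.

(C3): $\mathcal J$ consists of $M\ge2$ sets of a common size $k\le\log_2M$, and any two of them share at most $k/2$ elements.

Families of singletons satisfy (C3). There are also examples with $p=16k$ and $M=2^k$, so the case $p<n$ is included. To obtain them, choose one coordinate from each of $k$ blocks of size 16. Each choice agrees in more than $k/2$ blocks with at most $2^k16^{k/2}=8^k$ choices, so a greedy construction yields $2^k$ sets.

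**Theorem 4.2** *Assume* (B1), (B2) *and* (C3). *There are $K_1,a>0$, depending only on $\eta$, with the following property. Let $B\ge2$ and $K_1(\log M)/n\le\mathcal E\le1$. For every selection procedure $\tilde j\in\mathcal J$, there is a parameter with $B/2\le\Delta\le B$ and $\mathcal E_*\le\mathcal E$ under which*

$$P\left(\log\frac{L(\tilde j)}{\min_{j\in\mathcal J}L(j)}\ge aB^2\sqrt{\frac{\mathcal E\log M}{n}}\right)\ge\frac15 .$$

(Proof) Put $\tau^2=\mathcal E/2$, $h^2=(\log M)/(5N)$ and $A^2=B^2/(1+h^2)$. Then $h\le\tau/\sqrt{K_1}$ and $k/n\le Ch^2$. We take $K_1$ large.

For $l\in\mathcal J$, let $\mathbf 1_l$ be its indicator vector and let $\mathbf 1$ be the vector of ones. Let $P_l$ be the law of the sample when the two populations are

$$x=f^*\mathbf 1+\tau\sqrt k\,z^*,\qquad f^*=\pm A/2+f,\qquad z^*=z-hf\mathbf 1_l/\sqrt k .$$

Here $f\sim\mathcal N(0,1)$ and $z\sim\mathcal N_p(0,I_p)$ are independent. Let $P_0$ be the corresponding law with $z^*=z$.

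The vector $x$ is a fixed linear function of $(f^*,z^*)$. Computing with this pair gives

$$\mathrm{KL}(P_l\|P_0)\le Nh^2/2=(\log M)/10,\qquad\Delta^2\le A^2(1+h^2)=B^2 .$$

Let $\bar P=M^{-1}\sum_lP_l(\tilde j=l)$. By data processing and convexity, the divergence of Bernoulli$(\bar P)$ from Bernoulli$(1/M)$ is at most $(\log M)/10$. If $\bar P\ge3/4$, this divergence would exceed $0.13$ for $M=2$, and would be at least $\frac34\log M-\log2$ for $M\ge3$. Both exceed $(\log M)/10$. Hence $P_l(\tilde j\ne l)>1/4$ for some $l$, and we work under this $P_l$.

We have $\delta=A\mathbf 1$ and $\Sigma=\tau^2kI_p+vv'$, where $v=\mathbf 1-\tau h\mathbf 1_l$. With $\pi=\sharp(j\cap l)/k$, the Sherman–Morrison formula gives

$$\Delta_j^2=A^2\,\frac{1+h^2\pi(1-\pi)}{\tau^2+(1-\tau h\pi)^2+\tau^2h^2\pi(1-\pi)} .$$

In particular, $\Delta_l^2\ge B^2/\{(1+h^2)(1+\tau^2)\}\ge B^2/4$, and $\mathcal E_l\le\tau^2+h^2+k/n\le\mathcal E$. So the parameter belongs to the stated class.

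For $j\ne l$ we have $\pi\le1/2$, and therefore

$$\frac{\Delta_j^2}{\Delta_l^2}\le\Big(1+\frac{h^2}4\Big)\frac{\tau^2+(1-\tau h)^2}{\tau^2+(1-\tau h/2)^2}\le\Big(1+\frac{h^2}4\Big)\Big(1-\frac{\tau h}2\Big)\le1-\frac{\tau h}4 .$$

The error $L(j)$ is at least the Bayes error based on $x(j)$. By (2.3),

$$\log L(j)\ge g(\Delta_j/2)\ge g(\Delta_l/2)+B^2\tau h/128\qquad(j\ne l).$$

Finally, apply Lemmas 2.1(iii) and 2.2 with $x(l)$ regarded as the full vector, with $\Delta_0=1$, and with $n\varepsilon^2$ a large constant. This is admissible because $n\ge K_1\log2$. With probability at least $19/20$,

$$\log L(l)\le g(\Delta_l/2)+CB^2k/n\le g(\Delta_l/2)+B^2\tau h/256 .$$

Hence $\log\{L(\tilde j)/L(l)\}\ge B^2\tau h/256$ with probability at least $1/5$. Since $\tau h\asymp\sqrt{\mathcal E(\log M)/n}$, the theorem follows. ■

In the stated range of $\mathcal E$, this lower bound matches (3.3), and with $\mathcal E=1$ it matches (3.2). Combining Theorems 3.1, 4.1 and 4.2 gives the following consequence. Under (C3), for any sequence $B_n\ge2$, some selection procedure is optimal uniformly over $\Delta\le B_n$ if and only if $B_n^4\log M=o(n)$. In that case $\mathrm{MEC}_0$ is such a procedure.

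## 5 Concluding Remarks

Under (B1) and (B2), uniform optimality over bounded Mahalanobis distances depends on the candidate family only through its cardinality. The exact condition is $\log M=o(n)$. The leading term of MEC is optimal whenever any classification rule is, so its range of validity cannot be enlarged by changing the penalty or by averaging over candidates.

The converse is a uniform statement, and it does not exclude (1.1) along particular parameter sequences with exponentially many candidates. The rates in Theorem 3.1 are shown to be sharp only under (C3), and may be improvable for other families. For MEC with its second-order correction, we have proved optimality only under (C2) and bounded $\Delta$. All results assume normality and equal prior probabilities.

## 6 Appendix

### 6.1 Stochastic expressions

Fix $j$, and drop this index from $k,c,\kappa,r,\sigma,\hat\sigma,D,w,s,b,\alpha$ and $\rho$. Transform the observations by $\Sigma^{-1/2}$. Using $x(j)$ is then equivalent to projecting orthogonally onto a $k$-dimensional subspace, and the rule is invariant under linear changes of coordinates in that subspace.

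Write $\delta_j$, $d_j$ and $S_j$ for the projected quantities, so that $\|\delta_j\|=\Delta_j$. Let $\beta_j=\delta_j/\Delta_j$, or any unit vector of the subspace if $\Delta_j=0$. Put $e=d_j/\|d_j\|$ and $\lambda=(N_1-N_2)/(2N)$.

Expressions of the following type are due to Fujikoshi and Seo (1998), and were also used by HK. Each $u_i$ is standard normal, and each $v_i$ is chi-square, with $\chi^2_0=0$. They are defined on an enlarged probability space if necessary. Only their marginal distributions will be used.

**Lemma 6.1** *The following identities hold.*

(i) *With $v_1\sim\chi^2_{k-1}$,*

$$\beta_j'd_j=\Delta_j+u_1/\sqrt m,\qquad\|d_j\|^2=(\beta_j'd_j)^2+v_1/m .$$

(ii) *For a vector $y\perp e$, and with $\delta_\perp=\delta_j-(e'\delta_j)e$,*

$$S_j^{-1}d_j=\frac{n\|d_j\|}{v_2}(e+y),\qquad\|y\|^2=\frac{v_3}{v_4},\qquad y'\delta_j=\frac{\|\delta_\perp\|u_2}{\sqrt{v_4}},$$

*where $v_2\sim\chi^2_{n-k+1}$, $v_3\sim\chi^2_{k-1}$ and $v_4\sim\chi^2_{n-k+2}$.*

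(iii) $b=u_3/\sqrt N-\lambda w'(d_j-\delta_j)+\alpha/\|S_j^{-1}d_j\|$.

(iv) *With $T=\beta_j'd_j/(\beta_j'S_j\beta_j)^{1/2}$, $v_5\sim\chi^2_{k-1}$ and $v_6\sim\chi^2_{n-k+1}$,*

$$D^2=T^2+(n/m+T^2)v_5/v_6 .$$

(v) *Suppose that $\Delta_j>0$, and let $\beta=\delta/\Delta$ in the transformed coordinates. With $v_0,v_7\sim\chi^2_n$,*

$$\beta'd=\Delta+u_0/\sqrt m,\qquad\beta'S\beta=v_0/n,$$

$$\beta_j'd_j=\Delta_j+\frac{u_0+\|\beta_j-\beta\|u_4}{\sqrt m},\qquad\beta_j'S_j\beta_j=\frac{v_0+\|\beta_j-\beta\|\,\|\beta_j+\beta\|\sqrt{v_7}\,u_5}{n}.$$

(Proof) Part (i) follows from $d_j\sim\mathcal N_k(\delta_j,I_k/m)$.

For (ii), condition on $d_j$ and partition $W=nS_j\sim\mathcal W_k(n,I_k)$ in an orthonormal basis whose first vector is $e$. The block inversion formula gives the first identity, with $v_2=W_{11\cdot2}$ and $y=-W_{22}^{-1}W_{21}$. By Theorems 3.2.10 and 3.2.12 of Muirhead (1982), $W_{11\cdot2}\sim\chi^2_{n-k+1}$, the conditional law of $y$ given $W_{22}$ is $\mathcal N(0,W_{22}^{-1})$, and $\|y\|^2$ is a ratio of independent $\chi^2_{k-1}$ and $\chi^2_{n-k+2}$ variables. Being spherically symmetric, $y$ is therefore distributed as a standard normal vector divided by an independent $\sqrt{v_4}$.

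For (iii), write

$$\tfrac12(\bar x_1+\bar x_2-\mu_1-\mu_2)=\bar z-\lambda(d-\delta),\qquad\bar z=N^{-1}\sum_iN_i(\bar x_i-\mu_i).$$

The vector $\bar z\sim\mathcal N_p(0,I_p/N)$ is independent of $(d,S)$.

Part (iv) is the null distribution of Rao's statistic for additional information (Rao, 1973, Section 8c.4). The null hypothesis holds because the coordinates of the subspace orthogonal to $\beta_j$ are independent of the coordinate along $\beta_j$ and have no mean difference.

For (v), decompose $\beta_j'(d-\delta)=\beta'(d-\delta)+(\beta_j-\beta)'(d-\delta)$ and

$$\beta_j'S\beta_j=\beta'S\beta+(\beta_j-\beta)'S(\beta_j+\beta).$$

Since $\beta_j-\beta$ and $\beta_j+\beta$ are orthogonal, the last term is a multiple of the inner product of two independent standard normal $n$-vectors. ■

### 6.2 Proof of Lemma 2.1

For $v\sim\chi^2_\nu$ and $x>0$, Lemma 1 of Laurent and Massart (2000) gives $P(|v-\nu|>2\sqrt{\nu x}+2x)\le2e^{-x}$. Also $P(|u|>\sqrt{2x})\le2e^{-x}$ for a standard normal $u$. Apply these bounds with $x=n\varepsilon^2$ to all the variables in Lemma 6.1. The resulting event has probability at least $1-Ce^{-n\varepsilon^2}$, and we work on it.

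Put $\rho_0=\sqrt c\,\varepsilon+\varepsilon^2$. Recall that $1/n\le\varepsilon^2$ and $k/m=\kappa(1+2/n)$. For small $\varepsilon_0$,

$$\frac{u_i}{\sqrt n}=O(\varepsilon),\qquad\frac{v_1}m=\kappa+O(\rho_0),\qquad\frac{v_2}n=(1-c)\{1+O(\varepsilon)\}, \tag{6.1}$$

$$\|y\|^2=\frac c{1-c}+O(\rho_0),\qquad\frac{v_5}{v_6}=\frac c{1-c}+O(\rho_0). \tag{6.2}$$

Moreover, $\|\delta_\perp\|^2\le\|d_j-\delta_j\|^2=(u_1^2+v_1)/m=\kappa+O(\rho_0)$, so $y'\delta_j=O(\rho_0)$. Since $\sqrt c=O(r)$,

$$\|d_j\|^2=r^2+O(r\varepsilon+\varepsilon^2),\qquad d_j'(d_j-\delta_j)=\kappa+O(r\varepsilon+\varepsilon^2). \tag{6.3}$$

Lemma 6.1(ii) also gives

$$s=\frac{e'\delta_j+y'\delta_j}{\sqrt{1+\|y\|^2}},\qquad D=\frac{\|d_j\|\{1+O(\varepsilon)\}}{\sqrt{1-c}} . \tag{6.4}$$

*Proof of* (i) *and* (ii). Choose $K$ so that $r\ge K\varepsilon$ implies $1/2\le\|d_j\|^2/r^2\le2$, and assume that $K\varepsilon_0\le1$.

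If $r<K\varepsilon$, then $\sigma\le\Delta_j<K\varepsilon$ and $\hat\sigma^+\le D=O(\varepsilon)$. By (2.2), $|L(j)-1/2|\le\phi(0)\Delta_j/2$, whatever the value of $b$. This proves (i) in that case.

Suppose that $r\ge K\varepsilon$. Then $D\asymp r$ and $\|d_j\|=r+O(\varepsilon)$. It follows that

$$e'\delta_j=\Delta_j^2/r+O(\varepsilon),\qquad\kappa/\|d_j\|=\kappa/r+O(\varepsilon).$$

We have $\hat\sigma=(1-c)D-\kappa/D$ and $r-\kappa/r=\Delta_j^2/r$. Hence (6.2) and (6.4) give

$$s=\sigma+O\{(1+\Delta_j)\varepsilon\},\qquad\hat\sigma=\sigma+O\{(1+\Delta_j)\varepsilon\}.$$

Since $\alpha=\lambda k/\{m(1-c)\}$, parts (ii) and (iii) of Lemma 6.1 yield

$$b=\frac{u_3}{\sqrt N}+\frac{\lambda}{\sqrt{1+\|y\|^2}}\left[\frac1{\|d_j\|}\Big\{\frac{kv_2}{m(n-k)}-d_j'(d_j-\delta_j)\Big\}+y'\delta_j\right].$$

By (6.1), (6.3) and $\kappa=O(r)$, both terms in braces equal $\kappa+O(r\varepsilon)$. Thus $b=O(\varepsilon)$, which proves (ii). By (2.2) and (2.3),

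$$|\log L(j)-g(\sigma/2)|\le C(1+\Delta_j)(|s-\sigma|+|b|),$$

which completes the proof of (i).

*Proof of* (iii). We have

$$\Lambda=\{1+u_0/(\Delta\sqrt m)\}(v_0/n)^{-1/2}=1+O(\varepsilon).$$

If $\Delta_j^2\le\Delta^2/2$, then $\rho\ge\varepsilon/\sqrt2$ and (iii) follows from (i). We may therefore assume that $\Delta_j^2>\Delta^2/2$. Then $r\ge K\varepsilon$ for small $\varepsilon_0$. We shall use $\rho_0\le\rho=O(\varepsilon)$ and $\kappa\varepsilon=O(\rho)$.

Since $\beta_j'd_j=\Delta_j\{1+O(\varepsilon)\}>0$, Lemma 6.1(i) gives

$$e'\delta_j=\Delta_j\Big\{1+\frac{v_1}{m(\beta_j'd_j)^2}\Big\}^{-1/2}=\frac{\Delta_j^2}r\{1+O(\rho)\}.$$

Thus $s=\sigma+O(\Delta\rho)$. As $\sigma\asymp\Delta$, we also have $s>0$.

The Bayes error based on the projection onto $w$ is $\Phi(-s/2)$, so $L(j)\ge\Phi(-s/2)$. In the other direction, concavity of $g$ gives

$$L(j)\le\Phi(-s/2)\cosh\{b\,g'(s/2)\}\le\Phi(-s/2)\exp(C\Delta^2\varepsilon^2).$$

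Together with (2.3), these bounds prove that $\log L(j)=g(\sigma/2)+O(\Delta^2\rho)$.

It remains to treat $\hat\sigma$. Note that

$$\|\beta_j-\beta\|^2=2(1-\Delta_j/\Delta)\le2\mathcal E_j,\qquad|1/\Delta_j-1/\Delta|\le C\mathcal E_j .$$

By Lemma 6.1(v),

$$\beta_j'd_j=\Delta_j\{1+u_0/(\Delta\sqrt m)+O(\rho)\},\qquad\beta_j'S_j\beta_j=v_0/n+O(\rho).$$

Hence $T=\Lambda\Delta_j\{1+O(\rho)\}$. Lemma 6.1(iv) and (6.2) now give

$$(1-c)D^2=T^2+k/m+O(\Delta^2\rho)=\Lambda^2\Delta_j^2+\kappa+O(\Delta^2\rho).$$

Since $\kappa=\Lambda^2\kappa+O(\rho)$, it follows that

$$\hat\Delta_j^2=\Lambda^2\Delta_j^2\{1+O(\rho)\},\qquad(1-c)D^2=\Lambda^2r^2\{1+O(\rho)\}.$$

Therefore $\hat\sigma=\Lambda\sigma\{1+O(\rho)\}$, and the proof is complete. ■
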